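# Coordinating when Responsibility Cannot Be Avoided in Multiagent Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent anticipates passive responsibility for the failure of a goal if its plan might fail where another of its plans would have succeeded. Parker, Grandi and Lorini showed that agents who all avoid this will achieve an attainable goal without communicating. Such plans often do not exist. We extend their theorem, for plans of a fixed length, to agents who choose plans independently at random. Let $r_i$ be the worst-case probability that agent $i$ is passively responsible, and let $V=\prod_i(1-r_i)$. If no coalition of fewer than $m$ agents ever forces failure, we prove that the goal is achieved with probability at least $mV/(1+(m-1)V)$. For an attainable goal one can always take $m=1$, and one can take $m=2$ when the agents know the initial state and minimise $r_i$. In the worst case over domains, no method of plan selection beats this bound by more than a factor of $4/3$. For explicitly listed initial states, we show that the original hypothesis is $\Sigma_2^p$-hard to meet, whereas nearly minimal $r_i$ can be reached in randomised polynomial time with an NP oracle. We also close the five gaps in the original complexity analysis.

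## 1 Introduction

Responsibility is usually assessed once an outcome has occurred, but an agent can also ask in advance what its plan could make it responsible for. Parker, Grandi and Lorini [20] call this *anticipation*, and their central result is that it supports coordination. If a shared goal is attainable, and no agent's plan anticipates passive responsibility for its failure, then the goal is achieved [20, Theorem 5].

This hypothesis is demanding, since each agent needs one plan that is a best reply to everything the others might do. Two vehicles that must both cross a junction already have no such plans, and the theorem then gives no guarantee.

We prove a coordination theorem that applies to every attainable goal at a fixed horizon. Each agent draws its plan from a lottery, and its *risk* $r_i$ is the worst-case probability that it is passively responsible for failure. Write $V=\prod_i(1-r_i)$. Our main inequality is

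$$\Pr[\text{success}]\ \ge\ V\cdot\mathbb E[N],$$

where $N\ge 1$ counts the minimal coalitions that could have secured the goal by changing their plans. It follows that when at least $m$ agents are needed to force failure, the odds of failure are at most $(1-V)/(mV)$. The theorem of [20] is the case in which every risk is zero.

We show that the resulting success probability is within a factor of $4/3$ of the best worst-case guarantee, even for agents who can communicate. We also identify a threshold: the guarantee falls from near one to near zero as the total risk $-\ln V$ passes $\ln m$.

Randomisation helps computationally as well. Parker et al. ask how hard it is to find a plan that avoids anticipated responsibility. For passive responsibility we show that existence is $\Sigma_2^p$-complete. Nevertheless, whenever every agent has such a plan, agents with an NP oracle can achieve an attainable goal with probability $1-\delta$, in expected time polynomial in the input and $1/\delta$.

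Section 2 compares our results with earlier work, and Section 3 recalls the planning model and gives a running example. Section 4 defines risk and presents the coordination theorem and its limits. Section 5 contains the computational results, and Section 6 lists open problems. Full proofs are in the supplementary material.

## 2 Related Work

Our starting point is the work of Parker et al. [20], whose model and notions of responsibility we use. Those notions derive from Lorini et al. [15] and from Braham and van Hees [4]. The coordination theorem in [20] rests on an argument that fixes the plans of the agents one at a time, and one step of our proof is a weighted form of that argument.

De Giacomo et al. [8] study one agent facing an environment. They identify the strategies that avoid anticipated passive responsibility with the dominant ones, and they introduce an inexcusable form of responsibility that undominated strategies avoid. Parker et al. [21] relate responsibility for several values to regret. Both papers offer criteria that can always be met, but they evaluate the deterministic choices of a single agent. Undominated plans need not succeed together, as our running example shows.

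Risk is the maximum regret of Savage [23], for a mixed strategy with payoffs in $\{0,1\}$. Halpern and Pass [13] study regret-minimising mixed strategies, including in a coordination game. Expected responsibility appears in the notion of blame of Chockler and Halpern [6]. More recently, Mu and Najib [17] and Mu et al. [18] attribute responsibility in stochastic games, and Lorini et al. [16] study its learnability. Our question is different, as we ask what individual bounds on responsibility imply about collective success.

Combinatorially, a bound on risk is a weighted, partite version of a minimum positive codegree condition on a hypergraph [12]. The bound $\Pr[\text{success}]\ge V$ is the usual greedy count in that setting. Our contribution is the factor $\mathbb E[N]$ and its consequences, which we have not seen elsewhere. The summation over subsets in its proof is in the spirit of Clarkson and Shor [7], and the two kinds of minimal coalition we use correspond to the conflicts and diagnoses of Reiter [22].

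Our hardness proofs use standard techniques. Related $\Sigma_2^p$-completeness results are known for dominated strategies in Boolean games [3], for relevance in abduction [10] and for being part of a cause [2]. Our algorithm is an application of a theorem of Fortnow et al. [11].

## 3 Model

In this section we recall the parts of the model of [20] that we need.

### 3.1 Agents, Plans and Histories

There are agents $Agt=\{1,\dots,n\}$ and a finite set of actions $Act$, which includes an action $Skip$ with no effects. A state is a set of propositions. An action theory $\gamma$ gives, for each agent, action and proposition, formulas saying when the action makes the proposition true or false. It thereby determines the successor of each state under each joint action.

We fix a horizon $k\ge1$. A *plan* is an element of $P=Act^k$ and a *joint plan* is an element $\Pi$ of $P^n$. We write $\Pi^J$ for the plans of a coalition $J$, and $\Pi^{-i}$ for those of all agents except $i$. As in the algorithms of [20], all actual and counterfactual plans have the same length $k$.

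Outcomes are formulas of $\mathrm{LTL}_f$ [9] over the propositions and the atoms $do(i,a)$, which say that $i$ is performing $a$. We write $(\Pi,s)\models\varphi$ if the history generated by $\Pi$ from state $s$ satisfies $\varphi$. This can be checked in polynomial time [20].

### 3.2 Planning Domains and Goals

**Definition 1 (Planning Domain [20]).** A partial information multi-agent planning domain (PPD) is a tuple $\nabla=(\gamma,s_0,(S_i)_{i\in Agt})$. Here $s_0$ is the initial state, and $S_i\ni s_0$ is the finite set of initial states that $i$ considers possible.

The initial state is *known* if $S_i=\{s_0\}$ for every $i$. Throughout, $\omega$ denotes a shared goal and $W_s=\{\Pi:(\Pi,s)\models\omega\}$. The goal is *attainable* if $W_{s_0}\neq\emptyset$.

**Example 1 (A Busy Junction).** We adapt the junction of [20] to $n$ vehicles, where $2\le n\le k$, with a known initial state. Each vehicle enters the junction the first time it performs $Move$, and vehicles that enter together collide. The goal is that all of them cross safely. A joint plan therefore succeeds exactly when every vehicle enters and the entry times are distinct.

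## 4 Formalising Responsibility Risk

### 4.1 Attribution and Anticipation

A coalition $J$ *guarantees* $\varphi$ in $(\Pi,s)$ if $(\Pi',s)\models\varphi$ for every $\Pi'$ that agrees with $\Pi$ on $J$. The definitions of [20] can be stated in these terms.

**Definition 2 (Responsibility [20]).** In $(\Pi,s)$, agent $i$ bears the following forms of responsibility for $\varphi$:

- *causal active* (CAR), if $\{i\}$ guarantees $\varphi$ and $\emptyset$ does not;
- *causal passive* (CPR), if $Agt$ guarantees $\varphi$ and $Agt\setminus\{i\}$ does not;
- *causal contributive* (CCR), if some $J\ni i$ guarantees $\varphi$ and $J\setminus\{i\}$ does not;
- *agentive active* (AAR), if $i$ bears CAR and $\{i\}$ guarantees $\varphi$ in $(\Pi,s')$ for all $s'\in S_i$.

Agent $i$ *anticipates* one of these in a plan $\pi$ if it bears it in $((\pi,\Pi^{-i}),s)$ for some $\Pi^{-i}$ and some $s\in S_i$.

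We call a plan *CPR-free* if it does not anticipate CPR for $\neg\omega$.

### 4.2 Anticipating Responsibility by Degrees

A *lottery* is a probability distribution on $P$.

**Definition 3 (Risk).** The risk of a lottery $\mu$ for agent $i$ is

$$r_i(\mu)=\max_{s\in S_i,\ \Pi^{-i}}\ \Pr_{\pi\sim\mu}\big[\,i\text{ bears CPR for }\neg\omega\text{ in }((\pi,\Pi^{-i}),s)\,\big].$$

In words, the agent considers every initial state and every choice of the others, and takes the one in which it is most likely to be responsible. It needs no prior over these possibilities and no information about what the others know.

**Proposition 1.** *Every agent $i$ has a lottery of minimal risk $\rho_i$, and $\rho_i<1$. A lottery has risk $0$ if and only if every plan in its support is CPR-free.*

**Example 2 (A Busy Junction, continued).** No vehicle has a CPR-free plan, since another vehicle may take its entry time while a different time is free. Every entry time is undominated, so vehicles with undominated plans can still collide.

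Entering at a uniformly random time has risk $(n-1)/k$. This is minimal: if the others take a uniformly random set of $n-1$ distinct times, then every plan incurs CPR with at least this probability.

### 4.3 Responsibility Risk in Plan Selection

Suppose now that each agent $i$ draws its plan independently from a lottery $\mu_i$, producing a random joint plan $\Pi$. We write

$$r_i=r_i(\mu_i),\qquad V=\prod_{i\in Agt}(1-r_i),\qquad p=\Pr[(\Pi,s_0)\models\omega].$$

**Definition 4 (Culprits and Repair Sets).** A *culprit* of $\Pi$ is an inclusion-minimal coalition that guarantees $\neg\omega$ in $(\Pi,s_0)$. A *repair set* is an inclusion-minimal coalition $T$ such that $Agt\setminus T$ does not guarantee $\neg\omega$ in $(\Pi,s_0)$. Let $N(\Pi)$ be the number of repair sets. Let $\kappa(\Pi)$ be the size of a largest culprit, or $0$ if there is none.

In words, a culprit is a minimal group that forced the failure, and a repair set is a minimal group that could have prevented it. A successful joint plan has no culprit, and its only repair set is empty. If exactly one pair of vehicles enters our junction together and everyone else enters alone, then that pair is the culprit and each of its two members forms a repair set.

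**Theorem 1.** *Let $\nabla$ be a PPD and $\omega$ an attainable goal. Then for any independent lotteries,*

$$p\ \ge\ V\cdot\mathbb E[N(\Pi)]\ \ge\ V\cdot\big(p+\mathbb E[\kappa(\Pi)]\big).$$

*Proof.* (sketch) Once the plans outside $T$ are fixed, $T$ is a repair set only if each of its members independently makes a fatal choice. This bounds the probability that $T$ is a repair set in terms of $p$, and we sum over $T$. For the second inequality, a culprit of size $c$ yields $c$ distinct repair sets. ∎

The theorem is strongest when failure takes many agents, which motivates the next definition.

**Definition 5 (Resilience).** Let $m\ge1$. The lotteries are *$m$-resilient* if, for every $\Pi$ drawn with positive probability, no coalition of fewer than $m$ agents guarantees $\neg\omega$ in $(\Pi,s_0)$.

Being 1-resilient just means that the goal is attainable. Being 2-resilient means in addition that no agent ever bears CAR for $\neg\omega$. The agents can ensure this individually whenever they have plans that do not anticipate CAR for $\neg\omega$, by using only those plans.

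We can now state our coordination theorem. Let

$$g_m(v)=\frac{mv}{1+(m-1)v}.$$

**Theorem 2.** *Let $\nabla$ be a PPD and $\omega$ a goal. If the lotteries are independent and $m$-resilient, then*

$$p\ \ge\ g_m(V).$$

*More generally, $p\ge g_{m-|K|}\big(\prod_{i\notin K}(1-r_i)\big)$ for every coalition $K$ with $|K|<m$.*

*Proof.* (sketch) Every failure has a culprit of size at least $m$, so Theorem 1 gives $p\ge V(p+m(1-p))$. For the general form we first fix the plans of $K$. ∎

Taking $m=1$ and CPR-free plans gives $p=1$, which is Theorem 5 of [20]. The general form shows that success remains certain when up to $m-1$ agents have positive risk.

When the initial state is known, minimising risk provides resilience automatically.

**Corollary 1.** *Suppose the goal is attainable, the initial state is known, and the agents independently use lotteries of minimal risk. Then $p\ge 2V/(1+V)$.*

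**Example 3 (A Busy Junction, continued).** Take $n=10$ and $k=100$, so each minimal risk is $0.09$. The additive estimate $1-\sum_i r_i$ is $0.10$ and the product $V$ is about $0.39$. Corollary 1 guarantees $0.56$. The true probability is $\prod_{j=0}^{9}(1-j/100)\approx0.63$.

The factor 2 in Corollary 1 cannot be increased. If $n\ge2$ agents must all pick the same one of two actions, then the fair coin minimises risk, and $p=2V$ with $V=2^{-n}$.

### 4.4 Limits of Coordination

It is natural to ask whether some other method of plan selection has a better guarantee. Call a PPD with a goal an *$m$-instance* if all agents have the same epistemic set $S$, uniform lotteries minimise their risks, and these lotteries are $m$-resilient whichever state of $S$ is the initial one. Its *value* is

$$\mathrm{val}=\max_{\nu}\ \min_{s\in S}\ \nu(W_s),$$

where $\nu$ ranges over all distributions on joint plans. No agent can distinguish the states of $S$, so no method can guarantee more than the value, even with communication, conventions or shared randomness. In the next theorem, $V$ is computed from the minimal risks.

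**Theorem 3.**

1. *For all rational $r_1,\dots,r_n\in[0,1)$ there is a 1-instance with these minimal risks and $\mathrm{val}=V$.*
2. *For every $m\ge1$ and $v\in(0,1)$ there is a sequence of $m$-instances with $V\to v$, $\mathrm{val}\le mv$ and*
$$\mathrm{val}\ \to\ 1-(1-v)^m\ <\ \tfrac43\,g_m(v).$$
3. *For every $m\ge1$ there is a sequence of $m$-instances with $V\to1$ and $(1-\mathrm{val})/(1-g_m(V))\to1$.*
4. *For all $1\le m\le n$ there is an $m$-instance with $n$ agents and positive minimal risks whose value equals the bound of Theorem 2 for $|K|=m-1$.*

For fixed $m$, both $1-(1-v)^m$ and $g_m(v)$ are asymptotic to $mv$ as $v\to0$. The bound $g_m(V)$ is therefore asymptotically exact at both ends of its range, and within a factor of $4/3$ in between. We can also say how much total risk $\Lambda=-\sum_i\ln(1-r_i)$ a group can tolerate.

**Corollary 2.** *Let $m\ge1$ and $t>0$. Independent $m$-resilient lotteries with $\Lambda\le\ln m-t$ succeed with probability at least $1-e^{-t}$. There are $m$-instances with $\Lambda$ arbitrarily close to $\ln m+t$ and value at most $e^{-t}$.*

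## 5 Computing Responsibility

In this section the horizon is given in unary and the sets $S_i$ are listed explicitly.

### 5.1 Finding Plans and Lotteries

We first consider the plan existence and search problems raised in [20, Section 5.2], in the case that their coordination theorem needs.

**Theorem 4.** *It is $\Sigma_2^p$-complete to decide whether a given agent has a CPR-free plan, and also whether every agent has one. Unless the polynomial hierarchy collapses, no randomised expected polynomial-time algorithm with an NP oracle finds a CPR-free plan for a given agent, with probability at least $2/3$, on all inputs where every agent has one. These statements hold even for two agents and a known initial state.*

Lotteries of nearly minimal risk are easier to obtain. The oracle below can be a SAT solver or a bounded-horizon planner. Let $V^*=\prod_i(1-\rho_i)$.

**Theorem 5.** *There is a randomised algorithm with an NP oracle that, given $\gamma,\omega,k,i,S_i$ and $\varepsilon>0$, outputs a lottery of risk at most $\rho_i+\varepsilon$. It runs in expected time polynomial in the input size and $1/\varepsilon$. If the goal is attainable and all agents independently use it with $\varepsilon=\delta/(2n)$, then $p\ge V^*-\delta$. If the initial state is also known, then $p\ge g_2(V^*)-\delta$.*

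If every agent has a CPR-free plan then $V^*=1$. The agents then succeed with probability at least $1-\delta$, even though they may be unable to find those plans.

### 5.2 Complexity Results

X-ATTRIBUTION and X-ANTICIPATION ask whether a given agent bears, or anticipates, responsibility of form X for a given outcome in a given plan. Parker et al. show that three of these eight problems are NP-complete, and give upper bounds for the other five [20, Theorems 6 and 7].

**Theorem 6.** *Each of the five remaining problems is complete, under polynomial-time many-one reductions, for the class in the last column.*

| Problem | Upper bound in [20] | Complete for |
|---|---|---|
| CAR-ATTRIBUTION | $\mathrm P^{\mathrm{NP}[2]}$ | DP |
| AAR-ATTRIBUTION | $\Delta_2^p$ | DP |
| AAR-ANTICIPATION | $\Delta_2^p$ | DP |
| CAR-ANTICIPATION | $\Delta_2^p$ | $\Theta_2^p$ |
| CCR-ATTRIBUTION | $\Sigma_2^p$ | $\Sigma_2^p$ |

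Here DP consists of the intersections of an NP language with a coNP language, and $\Theta_2^p$ is polynomial time with non-adaptive NP queries.

## 6 Conclusions and Future Work

We have shown that anticipated responsibility gives a guarantee of collective success even when it cannot be avoided. The guarantee improves with the number of agents needed to force a failure, and it is close to optimal in the worst case. We have also determined the complexity of the remaining attribution and anticipation problems of [20], and of the existence of CPR-free plans.

For $m\ge2$ we have not found the exact best guarantee at intermediate values of $V$, where a gap remains between $g_m(V)$ and $1-(1-V)^m$. It would also be useful to handle several prioritised goals, as in [21], and to study repeated attempts in which agents learn whether they were responsible for earlier failures.

## A Supplementary Material

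### A.1 Anticipating Responsibility by Degrees

Agent $i$ bears CPR for $\neg\omega$ in $((\pi,\Pi^{-i}),s)$ exactly when $(\pi,\Pi^{-i})\notin W_s$ and $\Pi^{-i}=w^{-i}$ for some $w\in W_s$. Hence

$$r_i(\mu)=\max_{s\in S_i,\ w\in W_s}\ \mu\{\pi:(\pi,w^{-i})\notin W_s\},\tag{1}$$

where an empty maximum is $0$.

**Proof of Proposition 1.** By (1), risk is a continuous function on the compact set of lotteries, so it has a minimum. Each set in (1) omits the plan $w^i$, so the uniform lottery has risk at most $1-1/|P|$. Finally, the risk is $0$ exactly when the support avoids all these sets, and the plans outside all of them are the CPR-free plans. ∎

### A.2 Responsibility Risk in Plan Selection

We first prove a counting lemma. Let $I$ be a finite set and let $W\subseteq P^I$ be non-empty. For $J\subseteq I$, call a tuple in $P^J$ *viable* if it extends to a member of $W$. Call $J$ *viable for* $x\in P^I$ if $x^J$ is viable. The sets viable for $x$ include $\emptyset$ and are closed under taking subsets. Let $M(x)$ be the number of inclusion-maximal ones.

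**Lemma 1.** *Let $X\in P^I$ have independent coordinates $X^i\sim\mu_i$. Let $r_i\in[0,1]$ satisfy*

$$\mu_i\{\pi:(\pi,w^{-i})\notin W\}\le r_i\qquad\text{for all }i\in I,\ w\in W.\tag{2}$$

*Then the following hold.*

*(a) $\Pr[X\in W]\ge\mathbb E[M(X)]\cdot\prod_{i\in I}(1-r_i)$.*

*(b) If $C$ is an inclusion-minimal set that is not viable for $x$, then $M(x)\ge|C|$.*

*Proof.* For a viable $y\in P^J$ and $i\notin J$, let $B_i(y)$ be the set of plans $\pi$ for $i$ such that $(y,\pi)\in P^{J\cup\{i\}}$ is not viable. Choose $w\in W$ extending $y$. If $(\pi,w^{-i})\in W$ then $(y,\pi)$ is viable, so (2) gives

$$\mu_i(B_i(y))\le r_i.\tag{3}$$

Let $p_J=\Pr[X^J\text{ is viable}]$, so that $p_I=\Pr[X\in W]$. By (3) and independence, $p_{J\cup\{i\}}\ge(1-r_i)\,p_J$ for $i\notin J$. Adding the elements of $I\setminus J$ one at a time gives

$$p_J\prod_{i\notin J}(1-r_i)\le p_I.\tag{4}$$

Let $E_J$ be the event that $J$ is a maximal viable set for $X$. Since viable sets are closed under subsets, $E_J$ occurs exactly when $X^J$ is viable and $X^i\in B_i(X^J)$ for every $i\notin J$. Conditionally on $X^J$, these last events are independent. So (3) gives

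$$\Pr[E_J]\le p_J\prod_{i\notin J}r_i.$$

Multiplying by $\prod_{i\in I}(1-r_i)$ and applying (4), we obtain

$$\Pr[E_J]\prod_{i\in I}(1-r_i)\ \le\ p_I\prod_{i\in J}(1-r_i)\prod_{i\notin J}r_i.$$

Now sum over all $J\subseteq I$. On the left, $\sum_J\Pr[E_J]=\mathbb E[M(X)]$. The right side sums to $p_I\prod_{i\in I}\big((1-r_i)+r_i\big)=p_I$. This proves (a).

For (b), let $i\in C$. The set $C\setminus\{i\}$ is viable for $x$, so it is contained in a maximal viable set $J_i$. As $C$ is not viable, $J_i\cap C=C\setminus\{i\}$. The sets $J_i$ for $i\in C$ are therefore distinct. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $I=Agt$ and $W=W_{s_0}$. Condition (2) follows from (1), because $s_0\in S_i$.

A coalition is viable for $\Pi$ exactly when it does not guarantee $\neg\omega$ in $(\Pi,s_0)$. The repair sets are thus the complements of the maximal viable sets, so $N=M$ and (a) gives the first inequality.

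The culprits are the minimal non-viable sets. If $\Pi$ succeeds then $N(\Pi)=1$ and $\kappa(\Pi)=0$. Otherwise $N(\Pi)\ge\kappa(\Pi)$ by (b). Taking expectations gives the second inequality. ∎

**Proof of Theorem 2.** It suffices to prove the general form, since the first form is the case $K=\emptyset$. Let $I=Agt\setminus K$, $d=m-|K|$ and $v=\prod_{i\in I}(1-r_i)$.

Fix plans $y$ for $K$ that have positive probability, and let

$$W=\{x\in P^I:(y,x)\in W_{s_0}\}.$$

As $|K|<m$, resilience implies that $W$ is non-empty. Condition (2) again follows from (1). Let $p'$ be the probability of success given $y$, which by independence equals $\Pr[X\in W]$.

Suppose $x\notin W$ has positive probability. Then $I$ is not viable for $x$, so there is a minimal non-viable set $C\subseteq I$. The coalition $K\cup C$ guarantees $\neg\omega$ in $((y,x),s_0)$, so $|C|\ge d$ by resilience. Lemma 1(b) then gives $M(x)\ge d$.

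Since $M(x)=1$ for $x\in W$, Lemma 1(a) yields

$$p'\ge v\big(p'+d(1-p')\big).$$

This rearranges to $p'\ge g_d(v)$. Averaging over $y$ completes the proof. ∎

**Proof of Corollary 1.** Fix $i$, and let $U$ be the set of plans that $i$ uses in no member of $W_{s_0}$. By (1),

$$1-r_i(\mu_i)=\min_{w\in W_{s_0}}\mu_i\{\pi:(\pi,w^{-i})\in W_{s_0}\}.$$

Every set on the right is disjoint from $U$, and the minimum is positive by Proposition 1. Hence $\mu_i(U)<1$.

If $\mu_i(U)>0$, then conditioning $\mu_i$ on $P\setminus U$ multiplies the minimum by $1/(1-\mu_i(U))>1$. This contradicts the minimality of the risk, so $\mu_i(U)=0$.

The coalition $\{i\}$ guarantees $\neg\omega$ only when its plan lies in $U$. The lotteries are therefore 2-resilient, and Theorem 2 applies. ∎

### A.3 Limits of Coordination

All our examples come from one construction, in which the initial state hides the meaning of each action.

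**Lemma 2.** *Let $1\le m\le n$ and $q\ge2$. Let $W\subseteq\mathbb Z_q^n$ be non-empty, and suppose that every assignment to $m-1$ coordinates extends to a member of $W$. For $w\in W$ let $D_i(w)=\{a\in\mathbb Z_q:(a,w^{-i})\notin W\}$. Then there is an $m$-instance with $n$ agents,*

$$\rho_i=\max_{w\in W}|D_i(w)|/q\qquad\text{and}\qquad\mathrm{val}=|W|/q^n.$$

*Proof.* Take $k=1$ and $Act=\mathbb Z_q$, with $0$ as $Skip$, and let no action have any effect. For $u\in\mathbb Z_q^n$, let $s_u$ be the state consisting of the propositions $e_{i,u_i}$ for $i\in Agt$. Every agent considers all the states $s_u$ possible. Define

$$\omega=\bigvee_{u,x\in\mathbb Z_q^n:\ x+u\in W}\ \bigwedge_{i\in Agt}\big(e_{i,u_i}\wedge do(i,x_i)\big).$$

Then $W_{s_u}=W-u$. The extension property is preserved by translation, which gives $m$-resilience from every $s_u$.

By (1), $r_i(\mu)$ is the maximum of $\mu(D_i(w)-c)$ over $w\in W$ and $c\in\mathbb Z_q$. For fixed $w$, the average over $c$ is $|D_i(w)|/q$. If $\mu$ is uniform, every term equals this average. So the uniform lottery minimises risk, and $\rho_i$ is as stated.

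Likewise, for any distribution $\nu$ on joint plans, the average of $\nu(W-u)$ over $u$ is $|W|/q^n$. If $\nu$ is uniform, every term equals this average. This gives the value. ∎

**Proof of Theorem 3.** In each case we apply Lemma 2.

*Part 1.* Let $q\ge2$ be a common denominator of the $r_i$, and let $W=\prod_iA_i$, where $A_i\subseteq\mathbb Z_q$ has size $(1-r_i)q$. Then $\rho_i=r_i$ and $\mathrm{val}=V$.

*Part 2.* Let $n=\lceil q\ln(1/v)\rceil$, with $q>m$ large enough that $n\ge m$. Call the values $0,\dots,m-1$ *special*, and let $W$ consist of the tuples that omit at least one special value. Any $m-1$ coordinates omit a special value, so filling the others with the value $m$ gives a member of $W$.

Let $w\in W$. If $w^{-i}$ omits at least two special values, then $D_i(w)$ is empty. Otherwise it omits exactly one, and $|D_i(w)|=1$. The second case occurs because $n\ge m$. Hence $\rho_i=1/q$ and $V=(1-1/q)^n\le v$. The union bound gives $\mathrm{val}\le mV\le mv$.

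As $q\to\infty$ we have $(1-j/q)^n\to v^j$ for each fixed $j$. So $V\to v$, and by inclusion and exclusion

$$1-\mathrm{val}=\sum_{j=0}^m(-1)^j\binom mj\Big(1-\frac jq\Big)^n\ \longrightarrow\ (1-v)^m.$$

It remains to compare this limit with $g_m(v)$. Put $y=mv/(1-v)>0$. Then $g_m(v)=y/(1+y)$ and $(1-v)^m=(1+y/m)^{-m}\ge e^{-y}$. It therefore suffices to show that $1-e^{-y}<\frac{4y}{3(1+y)}$, which is equivalent to $(3-y)e^y<3+3y$. We have

$$(3-y)e^y=\sum_{j\ge0}\frac{(3-j)y^j}{j!}\le3+2y+y\Big(\frac y2-\frac{y^3}{24}\Big)\le3+\frac83\,y,$$

since for $y>0$ the bracket has its maximum $2/3$ at $y=2$.

*Part 3.* Let $n=m$ and $W=\{x:\sum_ix_i\ne0\}$. Any $m-1$ coordinates extend to a member of $W$, each $\rho_i$ is $1/q$, and $1-\mathrm{val}=1/q$. As $q\to\infty$, we have $V=(1-1/q)^m\to1$ and

$$1-g_m(V)=\frac{1-V}{1+(m-1)V}\sim\frac1q.$$

*Part 4.* Let $q>n$ be prime. Let $W$ be the Reed–Solomon code of tuples $(f(1),\dots,f(n))$, where $f$ is a polynomial over $\mathbb Z_q$ of degree less than $m-1$. For $m=1$ this means $f=0$.

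By interpolation, any $m-1$ coordinates extend to exactly one member of $W$. Since $n-1\ge m-1$, it follows that $|D_i(w)|=q-1$ for all $i$ and $w$. Thus $1-\rho_i=1/q$, and for $|K|=m-1$ we get

$$\mathrm{val}=q^{m-1-n}=g_1\Big(\prod_{i\notin K}(1-\rho_i)\Big).\qquad∎$$

**Proof of Corollary 2.** If $\Lambda\le\ln m-t$ then $mV\ge e^t$, and Theorem 2 gives

$$1-p\le\frac{1-V}{1-V+mV}\le\frac1{mV}\le e^{-t}.$$

For the second claim, apply part 2 of Theorem 3 with $v=e^{-t}/m$. ∎

### A.4 Computing Responsibility

#### A.4.1 Preliminary Results

We use the following published results.

**(F1)** Given a Boolean circuit describing the $\{0,1\}$ payoff matrix of a zero-sum game, and $\varepsilon>0$, one can compute explicitly listed mixed strategies that are optimal up to an additive $\varepsilon$. The algorithm is randomised with zero error, uses an NP oracle, and takes expected time polynomial in the circuit size and $1/\varepsilon$ [11].

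**(F2)** Deciding whether $\psi_1$ is satisfiable and $\psi_2$ is unsatisfiable is DP-complete [19].

**(F3)** Consider sequences of formulas $\psi_1,\dots,\psi_{2h}$ in which $\psi_j$ is satisfiable whenever $\psi_{j+1}$ is. A problem is $\Theta_2^p$-hard if some polynomial-time map sends such a sequence to a yes-instance exactly when the number of satisfiable formulas is odd [24, 5].

**(F4)** If $\Sigma_2^p\subseteq\mathrm{RP}^{\mathrm{NP}}$, then the polynomial hierarchy collapses. This follows from the theorems of Adleman [1] and of Karp and Lipton [14], relativised to SAT.

Several reductions use the following *two-agent domain*, with a parameter $\ell\ge1$. The horizon is $\ell+1$, the actions are $Skip$ and $On$, and no action has any effect. Unless stated otherwise, the initial state is empty and known.

With $\mathsf X$ the next operator, the formula $\mathsf X^t do(j,On)$ says that agent $j$ performs $On$ at time $t$, for $0\le t\le\ell$. We treat these formulas as Boolean variables, named $z,x_1,\dots,x_\ell$ for agent 1 and $z',y_1,\dots,y_\ell$ for agent 2. A plan is then an assignment to the variables of its agent.

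#### A.4.2 Finding Plans and Lotteries

**Proof of Theorem 4.** A plan $\pi$ for $i$ fails to be CPR-free exactly when there are $s\in S_i$ and $w\in W_s$ with $(\pi,w^{-i})\notin W_s$. This is an NP condition. Guessing one plan, or one for each agent, puts both decision problems in $\Sigma_2^p$.

For hardness, take a formula $\exists x\forall y\,\psi(x,y)$, padded so that $x$ and $y$ both have length $\ell\ge1$. In the two-agent domain, let

$$\omega=z'\vee\big(\neg z\wedge\psi(x,y)\big)\vee\Big(z\wedge\bigwedge_{t}(x_t\leftrightarrow y_t)\Big).$$

Every plan of agent 2 that makes $z'$ true is CPR-free. Agent 1 has a successful reply to every plan of agent 2, namely making $z$ true and $x=y$. So a plan of agent 1 is CPR-free exactly when it succeeds against all plans of agent 2.

A plan with $z$ true fails when $z'$ is false and $y\neq x$. A plan with $z$ false always succeeds exactly when $\forall y\,\psi(x,y)$ holds. Both problems are therefore $\Sigma_2^p$-hard.

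Suppose that a search algorithm as in the statement exists. Run it on this domain for six times its expected time bound, and check its output with the oracle. If the quantified formula is true, then by Markov's inequality we obtain a CPR-free plan for agent 1 with probability at least $2/3-1/6=1/2$. If it is false, we never do. Thus $\Sigma_2^p\subseteq\mathrm{RP}^{\mathrm{NP}}$, and (F4) applies. ∎

**Proof of Theorem 5.** Consider the zero-sum game whose rows are plans $\pi$ and whose columns are pairs $(s,w)\in S_i\times P^n$. The row player loses $1$ if $w\in W_s$ and $(\pi,w^{-i})\notin W_s$, and loses $0$ otherwise.

Encode rows and columns by bit strings, letting invalid strings stand for a fixed row or column. The matrix is then described by a circuit that can be built in polynomial time. By (1), the worst-case expected loss of a lottery is its risk. So (F1) produces a lottery of risk at most $\rho_i+\varepsilon$.

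Call a plan *useful* if $i$ uses it in some member of $W_s$ with $s\in S_i$. With the oracle we can test whether a plan is useful, and find a useful plan if there is one. In that case we substitute it for every plan in the lottery that is not useful. The replaced plans belong to every set in (1), so the risk does not increase.

Now fix any outputs of the $n$ agents, with $\varepsilon=\delta/(2n)$. For numbers in $[0,1]$ we have $|\prod_i a_i-\prod_i b_i|\le\sum_i|a_i-b_i|$, so $V\ge V^*-\delta/2$. Theorem 2 with $m=1$ gives $p\ge V^*-\delta$.

If the initial state is known, the substitution makes the lotteries 2-resilient. The derivative of $g_2$ on $[0,1]$ lies between $0$ and $2$, so $p\ge g_2(V)\ge g_2(V^*)-\delta$. ∎

#### A.4.3 Attribution and Anticipation

**Proof of Theorem 6.** Whether a given coalition guarantees $\varphi$ from a given state is a coNP question.

*The three DP problems.* CAR-ATTRIBUTION is the conjunction of a coNP condition, that $\{i\}$ guarantees $\varphi$ from $s_0$, and an NP condition, that $\emptyset$ does not. For AAR-ATTRIBUTION, the first condition is required from every state of $S_i$, and it remains in coNP. For AAR-ANTICIPATION, we also replace the second condition by the requirement that it hold from some state of $S_i$, and it remains in NP. All three problems are thus in DP.

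For hardness, take formulas $\psi_1,\psi_2$ over the variables $y$ of the two-agent domain, and let

$$\chi(\psi_1,\psi_2)=(z\wedge\psi_1)\vee(\neg z\wedge\psi_2).$$

Let $\varphi=\neg\chi(\psi_1,\psi_2)$, and let both agents always perform $Skip$. Then $\{1\}$ guarantees $\varphi$ exactly when $\psi_2$ is unsatisfiable. When this holds, $\emptyset$ fails to guarantee $\varphi$ exactly when $\psi_1$ is satisfiable. The three problems coincide here because the initial state is known, so (F2) shows that all three are DP-hard.

*CAR-ANTICIPATION.* Whether $i$ bears CAR depends only on its own plan and the initial state. Two NP queries for each state of $S_i$, all asked at once, therefore decide the problem.

For hardness, take $\psi_1,\dots,\psi_{2h}$ as in (F3), over the variables $y$. In the two-agent domain, let both agents consider the states $\{e_1\},\dots,\{e_h\}$ possible, with the first as the initial state. Let

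$$\varphi=\neg\bigvee_{j=1}^h\big(e_j\wedge\chi(\psi_{2j-1},\psi_{2j})\big).$$

By the previous argument, agent 1 anticipates CAR for $\varphi$ in the plan that always performs $Skip$ exactly when, for some $j$, the formula $\psi_{2j-1}$ is satisfiable and $\psi_{2j}$ is not. This holds exactly when the number of satisfiable formulas is odd.

*CCR-ATTRIBUTION.* For membership, guess the coalition and make two NP queries, as in [20].

For hardness, take $\exists x\forall y\,\psi(x,y)$ with $x$ and $y$ of length $\ell$. We use horizon 1, the two actions $Skip$ and $On$ with no effects, and agents named $z$ and $a_t,b_t,y_t$ for $1\le t\le\ell$. Identify each agent $j$ with the variable $do(j,On)$, and let every agent perform $Skip$. Define

$$G_0=\neg\psi(a,y)\wedge\bigwedge_t(a_t\leftrightarrow\neg b_t),\qquad G_1=\bigwedge_t\big((a_t\vee b_t)\wedge y_t\big),$$

and let $\varphi=\neg\big((\neg z\wedge G_0)\vee(z\wedge G_1)\big)$.

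Let $L$ be a coalition not containing $z$. Then $L\cup\{z\}$ guarantees $\varphi$ while $L$ does not exactly when both of the following hold:

1. $G_0$ has no model in which all variables of $L$ are false.
2. $G_1$ has a model in which all variables of $L$ are false.

The second condition says that $L$ contains no $y_t$, and at most one of $a_t,b_t$ for each $t$. Such coalitions correspond to the partial assignments to $x$, where $a_t\in L$ makes $x_t$ false and $b_t\in L$ makes $x_t$ true. For such a coalition, the first condition says that $\psi(x,y)$ holds for every completion $x$ of the partial assignment and every $y$.

A coalition meeting both conditions therefore exists exactly when $\exists x\forall y\,\psi(x,y)$ is true. Hence agent $z$ bears CCR for $\varphi$ exactly in that case. ∎
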